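# How Many Spline Moments Can Empirical Likelihood Weights Match?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel density estimators can borrow information from neighboring locations through empirical likelihood weights that match spline moments. We ask when these weights exist. For linear splines with knots at order statistics, existence reduces to two inequalities in the tails. With log-concave data and true moments, all but a slowly growing number of extreme observations can then serve as knots.

The other designs we study tolerate only order $n/\log n$ knots. For these we assume a positive Lipschitz density on $[0,1]$ and target B-spline moments with vanishing relative error. With knots at population quantiles, splines of degree $s$ have a sharp threshold at $\gamma_s n/\log n$ knots, where $\gamma_1=4/3$, $\gamma_2=(5-\sqrt5)/2$ and $\gamma_s\to2$. For degrees one and two, under a logarithmic rate for the relative error, we obtain the limiting probability of existence at the threshold. Moving the knots to sample quantiles raises the capacity of quadratic splines, but for every degree above one the order remains $n/\log n$.

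## 1 Introduction

Reweighting a sample so that it reproduces given moments is a standard way of using outside information. Empirical likelihood (EL) selects the weights by maximizing their product (Owen, 2001), and Chen (1997) showed that such weights lower the variance of a kernel density estimator. The method requires that some positive weights satisfy the constraints. Otherwise there is no estimator.

Our starting point is a study of spatially dependent crop yield densities, cited below as SD. It weights fixed and adaptive kernel estimators by EL, using moments averaged over neighboring counties. Its moment functions are linear or quadratic splines with knots at sample quantiles. SD reports that the maximization sometimes fails to converge with polynomial moments, while spline moments appear to escape the difficulty. This raises two questions. How many knots can be used before the weights cease to exist? Does it matter that the knots are taken from the sample?

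Existence is a question about random convex hulls, a subject that goes back to Wendel (1962). Tsao (2004) used it to bound the coverage of EL confidence regions. Donald et al. (2003) and Hjort et al. (2009) allow growing numbers of constraints, at rates far below those considered here. Hayakawa et al. (2023) showed that the sample size needed to match $d$ moments with probability one half lies between $1/(2\alpha)$ and $\lceil 3d/\alpha\rceil$, where $\alpha$ is the Tukey depth of the target. These bounds differ by a factor of order $d$. Exact positive quadrature on random nodes for general function spaces is studied by Migliorati and Nobile (2022) and Neumayer et al. (2026). For splines on $m$ equal cells, a covering argument shows that a large multiple of $m\log m$ uniform observations suffices. To our knowledge, the exact threshold and the effect of knot placement have not been determined.

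We make three contributions. First, we give an exact finite sample criterion for linear splines with knots at order statistics, which applies to spatially averaged moments. Second, for regular densities on an interval and accurate targets, we locate the threshold for every degree when the knots are population quantiles. For the two degrees used in SD we find its constant, its second order term and its limit law. Third, under the same conditions, we show that sample quantile knots remove the $n/\log n$ barrier only in the linear case.

Section 2 states the problem and treats linear splines. Section 3 presents the thresholds, and Section 4 concludes. Proofs are in the appendices.

## 2 Existence of Empirical Likelihood Weights

Let $X_1,\dots,X_n$ be an I.I.D. sample from a continuous distribution $F$, with order statistics $X_{(1)}<\dots<X_{(n)}$. Given a degree $s\ge1$ and knots $\tau_1<\dots<\tau_{m-1}$, put

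$$g(x)=\big(x,\dots,x^s,(x-\tau_1)_+^s,\dots,(x-\tau_{m-1})_+^s\big)^\top .$$

The EL weights maximize $\prod_i np_i$ subject to

$$p_i>0,\qquad \sum_i p_i=1,\qquad \sum_i p_i\,g(X_i)=\int g\,dG, \tag{2.1}$$

where $G$ is the target distribution. We say that *the weights exist* if (2.1) has a solution, and denote this event by $\mathcal E_n$.

True moments correspond to $G=F$. The spatial moments of SD correspond to

$$G=\sum_{l=0}^{S}\omega_lF_{n,l},\qquad \omega_l>0,\quad \sum_l\omega_l=1, \tag{2.2}$$

where $F_{n,0}$ is the empirical distribution of the sample and $F_{n,1},\dots,F_{n,S}$ are those of $S$ neighboring samples of size $n$.

Write $\pi_-(c)=\int(c-x)_+dG$ and $\pi_+(c)=\int(x-c)_+dG$. The first is the expected indemnity of an insurance policy that guarantees the yield $c$.

**Theorem 2.1.** *Let $s=1$ and $m\ge3$. Let the knots be order statistics of fixed ranks, with at least $k\ge1$ observations strictly below $\tau_1$ and at least $k$ strictly above $\tau_{m-1}$. Suppose that $G$ has a finite mean and gives positive mass to every open interval containing an observation.*

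*(i) The weights exist if and only if*

$$\frac{\pi_-(\tau_1)}{\tau_1-X_{(1)}}<\frac{\pi_-(\tau_2)}{\tau_2-X_{(1)}}
\quad\text{and}\quad
\frac{\pi_+(\tau_{m-1})}{X_{(n)}-\tau_{m-1}}<\frac{\pi_+(\tau_{m-2})}{X_{(n)}-\tau_{m-2}}. \tag{2.3}$$

*(ii) If $F$ has a log-concave density and $G=F$, then $\Pr(\mathcal E_n^c)\le2(1-e^{-1})^k$.*

*(iii) If $F$ has a log-concave density, $G$ is given by (2.2), and each neighboring sample is I.I.D. from $F$ and independent of $X_1,\dots,X_n$, then $\Pr(\mathcal E_n^c)\le CS/k$ for an absolute constant $C$.*

**Remark 2.1.** The condition on $G$ always holds for (2.2), so part (i) applies however different or dependent the neighbors are. Knots between $\tau_2$ and $\tau_{m-2}$ play no role in (2.3). In parts (ii) and (iii), with $S$ fixed, one may use $n-2k$ knots with $k\to\infty$ arbitrarily slowly.

## 3 Thresholds for the Number of Knots

Let $B_j$ be the normalized B-splines that span $1$ and the components of $g$ on $[0,1]$, with repeated boundary knots. We assume throughout this section:

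- **(A1)** $F$ has a density on $[0,1]$ that is Lipschitz and bounded away from zero.
- **(A2)** The degree $s$ is fixed and $m\log n/n\to\kappa\in(0,\infty)$.
- **(A3)** $G$ is a possibly data-dependent distribution on $[0,1]$, and

$$\theta_n=\max_j\left|\frac{\int B_j\,dG}{\int B_j\,dF}-1\right|\to0\quad\text{in probability.}$$

Condition (A3) is trivial for true moments. For (2.2) with independent samples from $F$, we show in the appendices that $\theta_n=O_p\{(\sum_l\omega_l^2)^{1/2}+n^{-1}\}$. It therefore holds when the effective number of neighbors grows.

### Knots at population quantiles

A cardinal spline is a spline with simple knots spaced one unit apart. Writing $|\cdot|$ for Lebesgue measure, define

$$\gamma_s=\inf\Big\{|\{v<0\}| : v\text{ a compactly supported cardinal spline of degree }s,\ \int v<0\Big\}.$$

**Theorem 3.1.** *Assume (A1)–(A3) and let $\tau_j=F^{-1}(j/m)$. Then $\Pr(\mathcal E_n)\to1$ if $\kappa<\gamma_s$, and $\Pr(\mathcal E_n)\to0$ if $\kappa>\gamma_s$.*

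**Theorem 3.2.** *We have $1\le\gamma_s\le s+1$ for all $s$, and*

$$\gamma_1=\frac43,\qquad \gamma_2=\frac{5-\sqrt5}{2},\qquad \lim_{s\to\infty}\gamma_s=2 .$$

**Theorem 3.3.** *In the setting of Theorem 3.1, let $s\in\{1,2\}$ and $\theta_n=o_p\{(\log n)^{-4/3}\}$. If*

$$\gamma_s\frac nm=\log m+\frac12\log\log m+x+o(1)$$

*for some real $x$, then*

$$\Pr(\mathcal E_n)\to\exp\big(-\sqrt{\pi/\beta_s}\;e^{-x}\big),\qquad \beta_1=4,\quad \beta_2=30\sqrt5-62 .$$

**Remark 3.1.** Empty cells do not determine existence. At the linear threshold their expected number is $m^{1/4+o(1)}$. Nor does the length of the largest gap between observations determine it, since the expected number of gaps longer than $\gamma_s$ cells grows like $\sqrt{\log m}$. The proof shows that failure is caused by one gap of about $\gamma_s$ cells that is nearly centered at the peak of a B-spline.

### Knots at sample quantiles

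**Theorem 3.4.** *Assume (A1)–(A3), let $s\ge2$, and let $\tau_j$ be the order statistic of rank $\lfloor j(n+1)/m\rfloor$. There are constants $0<\underline\kappa_s\le\overline\kappa_s<\infty$, depending only on $s$, such that $\Pr(\mathcal E_n)\to1$ if $\kappa<\underline\kappa_s$ and $\Pr(\mathcal E_n)\to0$ if $\kappa>\overline\kappa_s$. For quadratic splines one may take $\underline\kappa_2=1.67$ and $\overline\kappa_2=2.59$.*

**Remark 3.2.** Since $\gamma_2=1.3819\ldots$, quadratic splines tolerate between 20% and 88% more knots at sample quantiles than at the true quantiles. For linear splines, in the setting of Theorem 2.1(ii), the number of knots can be as large as $n-o(n)$.

## 4 Concluding remarks

The two spline specifications of SD behave differently as knots are added. With linear splines and knots at observations, existence can be checked from (2.3) before any optimization, and further interior knots never destroy it. Quadratic splines eventually fail under either placement studied here. Since only the constraints (2.1) are involved, the results apply equally to exponential tilting and to any other calibration method with positive weights.

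Several questions remain open. We have not evaluated $\gamma_s$ for any fixed $s\ge3$, nor shown that the threshold in Theorem 3.4 is sharp. Section 3 does not cover unbounded supports or a fixed number of neighbors.

## References

Babenko, A. G. (1984). An extremal problem for polynomials. *Mathematical Notes* 35.

Chen, S. X. (1997). Empirical likelihood-based kernel density estimation. *Australian Journal of Statistics* 39.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. *Journal of Econometrics* 117.

Gerber, H. U. (1982). On the numerical evaluation of the distribution of aggregate claims and its stop-loss premiums. *Insurance: Mathematics and Economics* 1.

Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probability Theory and Related Fields* 185.

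Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Annals of Statistics* 37.

Logan, B. F. (1983). Extremal problems for positive-definite bandlimited functions II. *SIAM Journal on Mathematical Analysis* 14.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* 30.

Migliorati, G. and Nobile, F. (2022). Stable high-order randomized cubature formulae in arbitrary dimension. *Journal of Approximation Theory* 275.

Neumayer, S., Schäfer, M. and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC.

SD. Manuscript on empirical likelihood kernel estimation of spatially dependent densities, with an application to Iowa corn yields.

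Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Annals of Statistics* 32.

Wendel, J. G. (1962). A problem in geometric probability. *Mathematica Scandinavica* 11.

## Appendices

### Proof of Theorem 2.1

(i) Put $\tau_0=X_{(1)}$ and $\tau_m=X_{(n)}$. Let $\phi_0,\dots,\phi_m$ be the basis of the linear splines on $\mathbb R$ with $\phi_j(\tau_i)=1(i=j)$. Assigning mass $\int\phi_j\,dG$ to $\tau_j$ is the local moment matching of actuarial science (Gerber, 1982).

The constraints read $\sum_ip_i\phi_j(X_i)=\int\phi_j\,dG$. Each $\phi_j$ is nonnegative on the sample and equals one at an observation, so all these integrals must be positive. Conversely, suppose that they are. Give a small weight to each observation other than $\tau_0,\dots,\tau_m$, and solve the $j$-th constraint for the weight of $\tau_j$, which is then positive.

For $j\notin\{1,m-1\}$ we have $\phi_j\ge0$ on $\mathbb R$, so its integral is positive. Moreover,

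$$\phi_1(x)=\frac{\tau_2-\tau_0}{\tau_2-\tau_1}\left\{\frac{(\tau_2-x)_+}{\tau_2-\tau_0}-\frac{(\tau_1-x)_+}{\tau_1-\tau_0}\right\}.$$

This and the mirror formula for $\phi_{m-1}$ give (2.3).

(ii) The function $\phi_1$ is a positive multiple of $x-X_{(1)}$ on $(-\infty,\tau_1]$ and is nonnegative elsewhere. So the first inequality in (2.3) holds whenever

$$\int_{x\le\tau_1}(x-X_{(1)})\,dG>0 .$$

Given $\tau_1$, the observations below it are I.I.D. from a truncation of $F$, which is log-concave. A log-concave law has mass at least $1/e$ on each side of its mean, and its standardized density is at most one (Lovász and Vempala, 2007). Hence $X_{(1)}$ lies below the truncated mean with probability at least $1-(1-e^{-1})^k$. The upper tail is symmetric.

(iii) The own sample contributes positively to the last integral. Fix a neighbor, and let $M$ be the number of its points below $\tau_1$. Standardize the truncated law. The neighbor contributes negatively only if $X_{(1)}\ge-0.1$, or if $M\ge1$ and the mean of these $M$ points is below $-0.1$.

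The first event has probability at most $(1.1-e^{-1})^k$. By Chebyshev's inequality, the second has probability at most

$$200\,E\frac1{M+1}\le200\,E\frac{1}{(n+1)F(\tau_1)}\le\frac{200}{k}.$$

Sum over the neighbors and both tails. ∎

### Preliminaries for Section 3

Standard properties of B-splines are taken from de Boor (2001). Put $\lambda=n/m\sim\kappa^{-1}\log m$ and change scale by $u=mF(x)$. The observations $U_i=mF(X_i)$ are uniform on $[0,m]$, and the knots divide this interval into $m$ cells. A fixed set of measure $T$ is *empty*, meaning free of observations, with probability $(1-T/m)^n\le e^{-\lambda T}$.

For population quantiles all cells have length one. For sample quantiles, Chernoff's bound shows that all lengths lie in $[1/A,A]$ with probability tending to one, for some $A=A(\kappa)$. When $\kappa$ is small, $A=2$ will do. We work on this event. Constants $c,C$ may depend on $s$, $A$ and $F$.

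Let $N_j$ be the B-splines on the transformed knots, and let $\tilde B_j(u)=B_j(F^{-1}(u/m))$. Both families are partitions of unity, with the same supports. By (A1), on any $s+1$ consecutive cells the change of scale is affine up to a relative error $O(1/m)$. Therefore $\sup|\tilde B_j-N_j|\le C/m$. Given coefficients $c_j$, put $c_j^\sharp=c_j+(C/m)\sum_{|i-j|\le s}|c_i|$. At most $s+1$ consecutive B-splines are nonzero at any point, so

$$\sum c_j^\sharp N_j\ge\sum c_j\tilde B_j,\qquad \sum c_j^\sharp\tilde B_j\ge\sum c_jN_j. \tag{A.1}$$

With $\theta'=\theta_n+1/m$, we also have

$$m\int B_j\,dG=\{1+O(\theta')\}\int N_j\,du. \tag{A.2}$$

For $v=\sum c_jN_j$, write $\|v\|=\sum|c_j|\int N_j$ and $v^-=\max(-v,0)$. The B-splines that are nonzero on a cell form a basis of the polynomials of degree at most $s$ there. Hence, for *every* cell $I$ in the support of $N_j$,

$$|c_j|\le C\max_I|v|,\qquad\text{and consequently}\qquad \int|v|\le\|v\|\le C\int|v|. \tag{A.3}$$

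For a set $W$ of $L$ consecutive integers, define $v_W$ as follows. Keep $c_j$ for $j\in W$, use $|c_j|$ for the $s$ indices on each side of $W$, and set all other coefficients to zero. Where some $N_j$ with $j\in W$ is nonzero we have $v_W\ge v$, and elsewhere $v_W\ge0$. Thus

$$v_W\ge\min(v,0). \tag{A.4}$$

**Lemma A.1.** *Let $\theta'$ be sufficiently small.*

*(a) If a spline $v$ is nonnegative at all $U_i$ and $\int v<-C\theta'\|v\|$, the weights do not exist.*

*(b) If the weights do not exist, then for every $L$ there is a spline $v\ne0$, supported on at most $L+3s$ consecutive cells and nonnegative at all $U_i$, such that $\int v\le\delta\|v\|$ with $\delta=C(\theta'+1/L)$.*

*(c) If $\delta$ is sufficiently small, this $v$ satisfies $\int v^-\ge c\|v\|$, and its support contains an empty interval of length $\eta_0=\eta_0(s,A)>0$.*

*Proof.* (a) By (A.1) and (A.2), $\sum c_j^\sharp B_j$ is nonnegative on the sample and has a negative $G$-integral.

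(b) The target moments lie outside the relative interior of the convex hull of the $g(X_i)$. Separation gives a nonzero combination of the $B_j$ that is nonnegative on the sample and has a nonpositive $G$-integral. By (A.1) and (A.2) we obtain $w\ne0$ in the span of the $N_j$, nonnegative at all $U_i$, with $\int w\le C\theta'\|w\|$. Summing over all windows $W\subset\mathbb Z$ of length $L$,

$$\sum_W\int w_W=L\int w+2s\|w\|,\qquad \sum_W\|w_W\|=(L+2s)\|w\|.$$

Some nonzero $w_W$ therefore satisfies the integral bound. By (A.4) it is nonnegative on the sample.

(c) The first claim follows from $2\int v^-=\int|v|-\int v$ and (A.3). Suppose that the support has no empty interval of length $\eta<1/A$. Markov's inequality for polynomials gives $v^-\le C\eta\max_I|v|$ on each cell $I$. So $\int v^-\le C\eta\|v\|$, which is impossible for small $\eta$. ∎

We call the spline in (b) an *obstruction*. With probability tending to one, no empty interval of length $\eta_0$ lies within distance $\lambda^3$ of $0$ or $m$. We always take $L=O(\lambda^2)$, so obstructions may be assumed to be compactly supported splines on $\mathbb R$, located away from the boundary.

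We can also verify the claim made after (A3). For (2.2) with independent samples from $F$, apply Bernstein's inequality on a quantile grid of mesh $n^{-2}$. It gives

$$m|G(I)-F(I)|=O_p\Big\{\Big(\sum\omega_l^2\Big)^{1/2}+n^{-1}\Big\}$$

uniformly over intervals with $F(I)\le A(s+1)/m$. The upper level sets of each $B_j$ are such intervals, and $\int B_j\,dF\ge c/m$. The bound on $\theta_n$ follows.

### Proof of Theorem 3.1

Let $B$ be the centered cardinal B-spline of degree $s$. The choice $v=-B$ shows that $\gamma_s\le s+1$.

Suppose $\kappa>\gamma_s$. Choose a compactly supported cardinal spline $v$ with $\int v<0$ such that $E=\{v<0\}$ has measure below $\kappa$. There are order $m$ disjoint integer translates of $E$ away from the boundary. Each is empty with probability $m^{-|E|/\kappa+o(1)}$, and these events are pairwise negatively correlated. By Chebyshev's inequality one of them occurs with probability tending to one, and Lemma A.1(a) applies.

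Suppose $\kappa<\gamma_s$. We first show that an obstruction with small $\delta$ satisfies

$$|\{v<0\}|\ge\gamma_s-C\delta^{1/s}. \tag{A.5}$$

We may assume $|\{v<0\}|\le s+1$. Then Lemma A.1(c) gives $\max|v|\ge c\|v\|$, so $|c_j|\ge c\|v\|$ for some $j$. The spline $v-2\delta\|v\|N_j$ has a negative integral. Its negative set exceeds that of $v$ only by points in the support of $N_j$ where $|v|\le2\delta\|v\|$. By (A.3), $\max_I|v|\ge c\|v\|$ on each cell $I$ of that support. The Remez inequality bounds the measure of these points by $C\delta^{1/s}$, which proves (A.5).

Fix $\gamma'\in(\kappa,\gamma_s)$ and then a large $L$. The negative set of an obstruction is empty, and it consists of a bounded number of intervals within $L+3s$ consecutive cells. By (A.5) it contains a union of intervals from a fixed fine grid with total length at least $\gamma'$. There are $O(m)$ such unions. Hence $\Pr(\mathcal E_n^c)\le O(me^{-\lambda\gamma'})+o(1)\to0$. ∎

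### Proof of Theorem 3.2

For a compactly supported cardinal spline, $\sum_kv(y+k)=\int v$ for every $y$. If the integral is negative, the set $\{v<0\}$ covers $[0,1)$ modulo one. So $\gamma_s\ge1$.

**Degrees one and two.** Put

$$a(x)=\frac{x^2}{1+2x-2x^2},\qquad 0\le x\le1 .$$

This function is increasing and convex, with $a(x)\le x^2$, $a'(x)\le4x$, $a(1/2)=1/6$ and $a(1)=1$. It also satisfies $a(x)\ge(x-\frac12)/(\frac32-x)$, an inequality equivalent to $(x-1)^2(x+\frac12)\ge0$.

For $\frac12\le r<1$ define

$$\psi(r)=\frac{B(r)}{B(r-1)}=\begin{cases}(1-r)/r,& s=1,\\ a(3/2-r),& s=2.\end{cases}$$

In both cases $\psi$ is decreasing and strictly convex, and $1-r\le\psi(r)\le1$. Let $\rho$ solve $\psi(\rho)=1/2$. Then $\rho=2/3$ for $s=1$ and $\rho=(5-\sqrt5)/4$ for $s=2$. In both cases $|\psi'(\rho)|>1.7$.

For $\ell,r\in[\frac12,1)$, consider

$$\psi(\ell)B(u+1)-B(u)+\psi(r)B(u-1). \tag{A.6}$$

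Since $B(u)/B(u-1)$ is nonincreasing, this spline is nonnegative outside $(-\ell,r)$. Its integral is $\psi(\ell)+\psi(r)-1$. Letting $\ell=r\downarrow\rho$ gives $\gamma_s\le2\rho$. The next lemma shows that the gap in (A.6) is essentially the only cheap way to obstruct the weights.

**Lemma A.2.** *Let $s\in\{1,2\}$ and $0<\varepsilon\le10^{-4}$. Let $\mathcal X\subset\mathbb R$ be closed, and let $H$ be the union of its gaps (complementary intervals) longer than $\varepsilon$. Suppose that $|H|\le1.4$. Suppose also that a finite sum $v=\sum c_iB(\cdot-i)\neq0$ is nonnegative on $\mathcal X$ and satisfies $\sum c_i\le\frac12\varepsilon^2\sum|c_i|$.*

*Then there are an index $j$ with $c_j<0$ and a gap $(j-\ell,j+r)$ with $\ell,r\in(0.5,0.9)$ such that, with $d=|H|-\ell-r$,*

$$\psi(\ell)+\psi(r)<\frac1{1-(d+4\varepsilon)^2}\qquad\text{and}\qquad \ell+r\ge2\rho-(d+4\varepsilon)^2. \tag{A.7}$$

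*Proof.* For each negative coefficient we derive a bound $c_i^-\le\sum_kw_{ik}c_k^+$. The *load* on an index $k$ with $c_k>0$ is $\sum_iw_{ik}$. If every load is at most $1-\varepsilon^2$, then

$$\sum c_i\ge\varepsilon^2\sum c_i^+>\tfrac12\varepsilon^2\sum|c_i|,$$

a contradiction. We show that this can be arranged unless the conclusion holds.

Call $[i-\frac12,i+\frac12]$ slot $i$. Suppose that $i+\frac12-x\in\mathcal X$ with $0\le x\le1$. Nonnegativity of $v$ at this point gives

$$c_i^-\le a(x)\,c_{i-1}^++a(1-x)\,c_{i+1}^+. \tag{A.8}$$

For $s=2$ the coefficients in (A.8) are the exact ratios of B-spline values. For $s=1$ they are upper bounds, by the inequality for $a$ noted above.

*Treatment of a half-line.* Suppose that the slots $i\ge i_0$ contain measure $e\le0.7$ of $H$. Choose $x\in[\varepsilon,e+2\varepsilon]$ such that none of the points $i+\frac12-x$, $i\ge i_0$, lies in $H$. Each of them has a point of $\mathcal X$ within $\varepsilon$ to its left, where we apply (A.8).

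These indices then put load at most $a(e+3\varepsilon)$ on each of $i_0-1$ and $i_0$. On every later index they put at most

$$a(1-x)+a(x+\varepsilon)\le1-\frac{4x(1-x)}{1+2x-2x^2}+8\varepsilon x\le1-\frac x2\le1-\varepsilon^2 .$$

Left half-lines are treated symmetrically.

Choose $j$ such that $H$ has measure at most $0.7$ on each side of slot $j$. If $c_j\ge0$, use the half-lines starting at $j\pm1$. The load on $j$ is at most $2a(0.7+3\varepsilon)<0.7$, and we have a contradiction.

So $c_j<0$. Let $(j-\ell,j+r)$ be the gap containing $j$, with $\ell=r=0$ if $j\in\mathcal X$. By symmetry assume $\ell\le r$.

*Case 1: $\ell\le0.45$.* Use the same half-lines, and apply (A.8) at $j-\ell$. The load on $j+1$ is at most $\frac16+a(0.7+3\varepsilon)<0.6$. By monotonicity and convexity of $a$, the load on $j-1$ is at most

$$a(\tfrac12+\ell)+a(\min\{0.7,\,1.4-2\ell\})+12\varepsilon
\le\max\{a(.85)+a(.7),\ a(.95)+a(.5)\}+12\varepsilon<0.993 .$$

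In the remaining cases $0.45<\ell\le r<0.95$ and $d<0.95-r<0.5$. We bound $c_j^-$ by combining the inequality at $j+r$, with weight $w$, and the inequality at $j-\ell$, with weight $1-w$. The right side is handled as follows, and the left side symmetrically.

- If $r\le\frac12$, then (A.8) gives $c_j^-\le c_{j+1}^++a(0.05)c_{j-1}^+$. We use the half-line starting at $j+1$.
- If $r>\frac12$, the point $j+r$ lies in the left half of slot $j+1$. Since $c_j<0$, it gives both
$$c_j^-\le\psi(r)^{-1}\big(c_{j+1}^++\tfrac16c_{j+2}^+\big)\qquad\text{and}\qquad c_{j+1}^-\le\tfrac16c_{j+2}^+ .$$
We use the half-line starting at $j+2$. Provided that $w\le\psi(r)$, the load on $j+2$ is at most $\frac13+a(d+3\varepsilon)<0.6$.

In both situations the slots of the half-line miss the central gap, so the half-line puts at most $a(d+3\varepsilon)$ on $j+1$. Only the loads on $j\pm1$ remain to be checked.

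*Case 2: $r\le\frac12$.* With $w=\frac12$, both loads are below $0.7$.

*Case 3: $\ell\le\frac12<r$.* Take $w=\psi(r)/2$, so that $w\ge(d+0.05)/2$. The load on $j+1$ is below $0.7$. Since $a(d)\le d/3$, the load on $j-1$ is at most $1-w+d/3+12\varepsilon<0.98$.

*Case 4: $\frac12<\ell\le r$.* Here $r<0.9$ and $d<0.4$. Put $\Psi=\psi(\ell)+\psi(r)$. If $1/\Psi\le1-(d+4\varepsilon)^2$, take $w=\psi(r)/\Psi$. Then $w\le\psi(r)$ and $1-w\le\psi(\ell)$, and both loads are at most $1/\Psi+(d+3\varepsilon)^2\le1-\varepsilon^2$.

So Case 4 holds, together with the first inequality in (A.7). If $\ell+r<2\rho$, convexity gives $\Psi\ge1+1.7(2\rho-\ell-r)$, while the first inequality gives $\Psi\le1+1.2(d+4\varepsilon)^2$. This yields the second. ∎

Now let $v$ be a compactly supported cardinal spline with $\int v<0$ and $|\{v<0\}|\le1.4$. Lemma A.2 with $\mathcal X=\{v\ge0\}$ gives

$$|\{v<0\}|\ge2\rho+d-(d+4\varepsilon)^2\ge2\rho-4\varepsilon .$$

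Letting $\varepsilon\to0$ proves $\gamma_s=2\rho$ for $s=1,2$.

**Large degrees: lower bound.** We average over shifted quadrature rules, an idea familiar from the analogous trigonometric problem (Babenko, 1984). Since $\hat B(\xi)=\{\sin(\xi/2)/(\xi/2)\}^{s+1}$, the Fourier transform of $v=\sum c_jB(\cdot-j)$ satisfies

$$\hat v(\xi+2\pi l)=\pm\hat v(\xi)\Big(\frac{\xi}{\xi+2\pi l}\Big)^{s+1},\qquad |\xi|\le\pi,\ l\in\mathbb Z\setminus\{0\}. \tag{A.9}$$

If $\int|v|=1$, then $|\hat v(\xi)|\le\min\{1,(\pi/|\xi|)^{s+1}\}$. Hence $|v^{(k)}|\le2\pi^k$ for $k<s$.

Suppose that for some $D<2$, $\eta>0$ and arbitrarily large $s$ there is such a spline $v_s$, compactly supported, with $\int v_s<0$ and $|\{v_s<0\}|\le D-\eta$. As $\int v_s^-\ge1/2$, we may translate so that $v_s(0)\le-1/4$. Poisson summation gives

$$D\sum_kv_s(y+Dk)\le4(D/2)^{s+1}\quad\text{for all }y.$$

For $y$ in a subset of $[0,D]$ of measure at least $\eta$, all terms of the sum are nonnegative. So $v_s\to0$ uniformly on these subsets. By the derivative bounds, a subsequence converges locally uniformly to an entire function. The limit is nonzero at the origin and vanishes on a set of positive measure, which is impossible. Hence $\liminf\gamma_s\ge2$.

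**Large degrees: upper bound.** Fix $0<\sigma<\pi$ and $b>y_0=\pi/\sigma$. We start from a function of the kind used by Logan (1983),

$$q_0(u)=\frac{\cos^2(\sigma u/2)}{(u^2-y_0^2)^2}.$$

Poisson summation over the odd multiples of $y_0$ gives $\int(u^2-y_0^2)q_0=0$. Let $R(u)=\sin(\sigma u/4)/u$ and

$$w(u)=(u^2-b^2)\big[q_0(u)+\eta\{R(u)^4+R(u-1)^4\}\big].$$

For small $\eta>0$ we have $\int w<0$. For any $b'>b$, we have $w\ge c/(1+u^2)$ outside $[-b',b']$. The transform $\hat w$ is supported in $[-\sigma,\sigma]$. Its second derivative is a finite measure, because $u^2w$ is a trigonometric polynomial plus a square integrable function.

Let $v_s$ be the cardinal spline with $\hat v_s=\hat w$ on $[-\pi,\pi]$. Its coefficients are $O(j^{-2})$, and $\int v_s=\int w<0$. By (A.9) and $\sigma<\pi$, both the $L^1$ norm of $\hat v_s-\hat w$ and the total mass of its second derivative tend to zero. Thus $\sup(1+u^2)|v_s-w|\to0$, and $\{v_s<0\}\subset[-b',b']$ for large $s$.

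Truncation to a long central window, as in (A.4), makes $v_s$ compactly supported while keeping this inclusion and the negative integral. Since $b'$ can be taken arbitrarily close to one, $\limsup\gamma_s\le2$. ∎

### Proof of Theorem 3.3

Shift the origin so that the interior B-splines are $B(\cdot-j)$. Put $\varepsilon=\lambda^{-2/3}$ and $L=\lceil\lambda^2\rceil$. Then $\theta'$ and $\delta$ are $o_p(\varepsilon^2)$, and $me^{-\lambda\gamma_s}=O(1)$.

Let $\ell_j$ and $r_j$ be the distances from $j$ to the nearest observations on its left and right. Let $Z_\pm$ count the integers $j$, at distance at least five from the boundary, for which

$$\ell_j,r_j\in(0.5,0.9),\qquad \psi(\ell_j)+\psi(r_j)\le1\pm17\varepsilon^2 .$$

We claim that, outside an event of probability $o(1)$,

$$\{Z_->0\}\subset\mathcal E_n^c\subset\{Z_+>0\}. \tag{A.10}$$

The first inclusion follows from (A.6) and Lemma A.1(a).

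For the second, take an obstruction $v$. Let $J$ be an open interval of $L+3s+4$ cells that contains its support with a margin of two cells on each side. There are at most $m$ choices of $J$. Let $\mathcal X$ consist of the observations and the complement of $J$, and define $H$ as in Lemma A.2.

Use a grid of mesh $1/\lambda$. Each component of $H$ contains an empty interval with grid endpoints that is shorter by at most $2/\lambda=o(\varepsilon)$. There are $O(\lambda^6)$ such intervals in $J$. Sum over all nonempty collections of disjoint grid intervals of length at least $\varepsilon/2$, writing $T$ for the total length of a collection. For all fixed $\eta>0$ and $N$,

$$\sum e^{-\eta\lambda T}\le\exp\big(C\lambda^6e^{-\eta\lambda\varepsilon/2}\big)-1=o(\lambda^{-N}). \tag{A.11}$$

In particular, the probability that $|H|>1.4$ for some $J$ is $o(me^{-1.39\lambda})=o(1)$. So Lemma A.2 applies.

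Suppose that it yields $d>0$. Then $\varepsilon<d<0.4$, and (A.7) gives $\ell+r\ge\gamma_s-d/2$. The other gaps in $H$ contain a collection of total length $T\ge0.9d$. Together with a grid interval in the main gap, this is an empty set of measure at least $\gamma_s-2/\lambda+T/3$. By (A.11), such a configuration occurs with probability at most

$$Cm\lambda^6e^{-\lambda\gamma_s}\sum e^{-\lambda T/3}=o(1).$$

If $d=0$, then (A.7) gives $Z_+>0$. This proves (A.10).

It remains to find the limit law of $Z_\pm$. On $(0.5,0.9)^2$, the density of $(\ell_j,r_j)$ is $\{1+o(1)\}\lambda^2e^{-\lambda(\ell+r)}$ uniformly. Put $y=(\ell-r)/2$. By strict convexity, $\ell+r$ has a unique minimum on the set $\{\psi(\ell)+\psi(r)\le1\}$, at $\ell=r=\rho$. Near this point the boundary of the set is

$$\ell+r=\gamma_s+\chi y^2+O(y^4),\qquad \chi=\psi''(\rho)/|\psi'(\rho)| .$$

Since $\lambda\varepsilon^2\to0$, Laplace's method gives, for both signs,

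$$EZ_\pm\sim m\sqrt{\pi\lambda/\chi}\;e^{-\lambda\gamma_s}\to\sqrt{\pi/(\chi\gamma_s)}\;e^{-x}.$$

Differentiation gives $\chi=3$ for $s=1$ and $\chi=44/\sqrt5-16$ for $s=2$. In both cases $\chi\gamma_s=\beta_s$.

Adjacent integers cannot both be counted. For any fixed number of pairwise nonadjacent integers, the gaps have distinct endpoints, and the joint density of the distances is uniformly $1+o(1)$ times the product of the marginal densities. The factorial moments of $Z_\pm$ therefore converge to those of a Poisson variable. The theorem follows from (A.10). ∎

### Proof of Theorem 3.4

We use the representation of uniform spacings by independent exponential variables. The relative lengths $x_1,\dots,x_N$ of $N$ consecutive cells are Dirichlet with parameters $\lambda+O(1)$. On compact subsets of the open simplex their density is $e^{o(\lambda)}\prod_i(Nx_i)^\lambda$. Given the knots, each cell contains $\lambda+O(1)$ independent uniform points. Scale invariant events on disjoint blocks of cells are independent.

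**Nonexistence.** Take knots $\pm(1+i\eta)$ for $i=0,\dots,s$. Let $v$ be the combination of their $s+1$ B-splines that equals $u^2-r^2$ on $[-1,1]$, where $r^2=1/2$. As $\eta\to0$, the B-splines converge to the Bernstein polynomials on $[-1,1]$. The coefficients stay bounded, the two extreme ones tend to $1/2$, and $\int v\to-1/3$.

By total positivity, the ratio of any other B-spline to the last one is nonincreasing, and at $u=1$ this ratio tends to zero. So for a small fixed $\eta$, we have $\int v<0$ and $v>0$ for $r<|u|<1+s\eta$.

Now perturb the knots slightly and keep the coefficients. The integral stays negative. The spline stays nonnegative outside a slight enlargement of $(-r,r)$, because near each end of the support only the extreme B-spline is nonzero. Let $x_i$ be the relative lengths of the $2s+1$ cells of this configuration, and put

$$\Gamma=-\sum_i\log\{(2s+1)x_i\}-\log(1-r).$$

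Consider the event that a block of $2s+1$ cells has nearly these proportions and that the enlarged central interval is empty. For any $\eta'>0$, with suitable tolerances, it has probability at least $e^{-\lambda(\Gamma+\eta')}$ for large $n$. There are order $m$ independent blocks. If $\kappa>\Gamma$, the event occurs in one of them with probability tending to one, and Lemma A.1(a) applies.

For $s=2$, use cell lengths $0.7,\ 0.5,\ 2,\ 0.5,\ 0.7$ and $r=0.838$. The coefficients of $v$ are $1.5-r^2$, $-1-r^2$ and $1.5-r^2$. The spline is positive for $r<|u|<2.2$, and $\int v=(6.6-9.4r^2)/3<0$. This gives $\Gamma=2.587\ldots<2.59$.

**Existence for general $s$.** For small $\kappa$ we may take $A=2$. If $\kappa$ is small enough, then with probability tending to one there is no empty interval of length $\eta_0(s,2)$ anywhere. Lemma A.1(b) and (c) then imply that the weights exist.

**Existence for $s=2$.** Let $v$ be an obstruction with small $\delta$. It is nonnegative at the knots, since these are observations. On a cell of length $h$, let $y,z,y'$ be its Bernstein coefficients. Its integral over the cell is the sum of two halves, $h(y+z/2)/3$ and $h(y'+z/2)/3$. The left half equals $hy/2+h^2v'/12$, with $v'$ evaluated at the left end, and the right half is symmetric.

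If $v$ takes negative values on a cell, it increases outward at both ends of that cell. Both adjacent cells then have $z>0$. Group each such cell with the adjoining halves of its two neighbors. The groups are disjoint, and all remaining contributions to $\int v$ are nonnegative.

Rescale a group so that its middle cell is $[-1,1]$, and let $p,q$ be the lengths of its left and right neighbors. On the middle cell $v=K\{(u-\mu)^2-r^2\}$, with $K>0$ and $0<r\le1-|\mu|$. The group contributes $KD$ in these units, where

$$D=\tfrac23+2\mu^2-2r^2+\tfrac p2\{(1+\mu)^2-r^2\}+\tfrac q2\{(1-\mu)^2-r^2\}+\tfrac16\{p^2(1+\mu)+q^2(1-\mu)\}.$$

By Lemma A.1(c), $\|v\|\le C\sum K$, where the sum runs over the groups. So some group has $D\le C\delta$. Let $x_1,x_2,x_3$ be the relative lengths of its three cells. We claim that

$$D\le0\quad\Longrightarrow\quad 27x_1x_2x_3(1-r)\le\frac{8}{27(1+3^{-1/2})}<0.1879 . \tag{A.12}$$

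Put $\sigma=(p+q)/2$ and $\zeta=(p-q)/2$, and suppose that $D\le0$. The first three terms of $D$ have a nonpositive sum, so $r^2\ge1/3$. That sum is at least $-4r^3/3$, and $1\pm\mu\ge r$. Hence $p^2+q^2\le8$, and so $\sigma\le2$. Minimizing $D$ over all real $\mu$ gives

$$r^2\ge\frac{1+\sigma}3-\frac{\zeta^2(3+3\sigma+\sigma^2)}{9(2+\sigma)^2}\ge\frac{1+\sigma}{3}-\frac{\zeta^2}9 .$$

Writing $1-r=(1-r^2)/(1+r)$, we obtain

$$27x_1x_2x_3(1-r)\le\frac{3}{4(1+3^{-1/2})}\cdot\frac{(\sigma^2-\zeta^2)(6-3\sigma+\zeta^2)}{(1+\sigma)^3}.$$

If $\sigma^2\le6-3\sigma$, the last fraction is at most $\sigma^2(6-3\sigma)/(1+\sigma)^3$, whose maximum is $32/81$, at $\sigma=4/5$. Otherwise $1.37<\sigma\le2$. The numerator is then at most $(\sigma^2-3\sigma+6)^2/4\le4$, and the fraction is again below $32/81$. This proves (A.12).

The parameters $p,q,\mu,r$ range over a compact set. So for small $\delta$, the inequality $D\le C\delta$ implies $27x_1x_2x_3(1-r)\le0.188$.

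The middle cell has an empty interval of relative length $r$. Given the knots, a cell contains such an interval with probability at most $(\lambda+C)(1-r)^{\lambda-C}$. Multiplying by the Dirichlet density, a given triple of cells has the required configuration with probability at most $e^{o(\lambda)}(0.188)^\lambda$. Since $-\log0.188>1.67$, a union bound over the at most $m$ triples completes the proof. ∎
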